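# Distributed Least Squares Approximation When the Local Estimators Do Not Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed least squares approximation (DLSA) of Zhu, Li and Wang averages local maximum likelihood estimators, with their Hessians as weights. Its theory requires every worker to estimate the parameter well. We show that for logistic and Poisson regression this requirement can be dropped. The $N$ observations may be divided among $K$ workers by any rule that does not look at the responses. Local designs may be singular, and no local estimator needs to exist. In fixed dimension, DLSA remains as efficient as the global estimator when $K=o(\sqrt N)$, and its $m$-round version does so when $K=o(N^{1-2^{-m}})$. For Poisson regression with an intercept, these conditions are also necessary, whatever the partition. The proof bounds the error of DLSA by a likelihood ratio statistic. For that statistic we establish a Wilks-type inequality that holds for every design and does not involve the sample size. Finally, by changing only the quadratic function that each worker reports, we obtain global efficiency in one round for every partition with $K=o(N/\log^6N)$.

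**KEY WORDS:** Distributed System; Least Squares Approximation; Arbitrary Partition; Separation; Wilks Phenomenon.

## 1. Introduction

Large datasets are usually stored in the order in which they were collected: by month, by region or by hospital. A worker in such a system may be unable to fit a regression model that is easy to fit on the pooled data. If it stores a single month, the month effects are not identified. If it sees a category only a few times, its binary responses may be separated, so that the maximum likelihood estimator (MLE) is infinite (Albert and Anderson, 1984).

Distributed estimators fall broadly into two groups. The first combines local estimators after one round of communication. Simple averages are studied by Zhang et al. (2013), Rosenblatt and Nadler (2016) and Battey et al. (2018). Hessian-weighted combinations are studied by Lin and Zeng (2010), Lin and Xi (2011) and Cai et al. (2022). The second group improves an initial estimator through further rounds (Huang and Huo, 2019; Jordan et al., 2019; Duan et al., 2022).

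The DLSA method of Zhu et al. (2021) has a version in each group and is designed for heterogeneous covariates. They prove efficiency for $K=o(N^{1/2})$ workers after one round and for $K=o(N^{3/4})$ after two. With a local bias correction, Gu and Chen (2022) extend the one-round range to $K=o(N^{2/3})$ for general heterogeneous M-estimation.

To our knowledge, all efficiency results for such averages rest on the regularity of each local problem. Zhu et al. (2021) assume local samples of a common diverging order, nonsingular local information, and asymptotically normal local estimators. Liu et al. (2015) let each study identify only part of the parameter, but they work with a fixed number of large, regular studies. One can also enlarge the message, by third derivatives (Montagnani et al., 2026) or by polynomial summaries whose size grows with the required accuracy (Huggins et al., 2017). The master then loses the quadratic objective that makes DLSA convenient for variable selection.

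In their airline application, Zhu et al. (2021) reassign the rows to workers at random before fitting. This makes the local problems alike, but it moves the raw data across the network. We therefore ask: **does DLSA need its local estimators to be any good, or can the data be left where they are?**

For logistic and Poisson regression, the data can be left where they are. The argument has three steps.

1. A local estimator may diverge, but the quadratic function that the worker reports always has a finite limit. Hence DLSA is defined for every partition.
2. The DLSA estimating function differs from the global score by a remainder controlled by the sum of the local log-likelihood ratios. This bound is deterministic.
3. If the response variances are bounded below, each local log-likelihood ratio is at most of the order of the rank of the local design. No other property of that design enters.

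Step 3 is the main technical result. Finite-sample Wilks theorems such as that of Spokoiny (2012) impose conditions on the design, and the high-dimensional limit of Sur et al. (2019) concerns Gaussian designs. For logistic regression with $n$ observations and dimension $r\ge3$, Chardon et al. (2026) show that the worst case over all designs and all parameters has order $r\log(en/r)$. That bound would lose a logarithm in the number of workers. We show that the logarithm can only come from small response variances.

Our contributions are as follows. First, we prove this Wilks-type inequality and derive from it a finite-sample error bound for DLSA, valid for every partition and dimension and attained up to a constant. Second, we determine how many workers $m$ rounds can support. For Poisson regression the answer is the same for the best partition and for the worst. Third, we construct local quadratics for which one round supports $o(N/\log^6N)$ workers under every partition. For the two models considered, this improves on the $N^{2/3}$ range while removing its local assumptions.

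Section 2 analyses DLSA under an arbitrary partition. Section 3 presents the corrected quadratics, and Section 4 discusses open problems. Proofs are collected in the Appendix.

## 2. Statistical modelling under an arbitrary partition

### 2.1 Model and Notations

We condition on the covariates $X_1,\dots,X_N\in\mathbb R^p$. The responses $Y_i$ are independent, the true parameter is $\theta_0$, and the log-likelihood is
$$
\ell(\theta)=\sum_{i=1}^N\{Y_iX_i^\top\theta-\psi(X_i^\top\theta)\}.
$$
Here $\psi(\eta)=\log(1+e^\eta)$ for logistic regression and $\psi(\eta)=e^\eta$ for Poisson regression. Write $\mu=\psi'$, $w=\psi''$, $\eta_i=X_i^\top\theta_0$ and $w_i=w(\eta_i)$. Both models satisfy $|w'|\le w$, the self-concordance property used by Bach (2010). The global MLE is denoted by $\hat\theta$.

The nonempty sets $\mathcal S_1,\dots,\mathcal S_K$ partition $\{1,\dots,N\}$. They may depend in any way on the covariates and on randomization independent of the responses, so we treat them as fixed. Let $\ell_k$ be the log-likelihood of worker $k$. The *total rank* of the partition is
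$$
R=\sum_{k=1}^K\operatorname{rank}(X_i:i\in\mathcal S_k)\le Kp .
$$
The pooled design enters through
$$
H=\sum_iw_iX_iX_i^\top,\qquad h=\max_iX_i^\top H^{-1}X_i,\qquad \omega=\min\{1/2,\min_iw_i\},
$$
where $H$ is assumed nonsingular. Put $\|v\|_H^2=v^\top Hv$.

Worker $k$ takes any sequence of parameters along which $\ell_k$ tends to its supremum. By Lemma 1 in the Appendix, the fitted linear predictors converge to limits $\hat\eta_i\in[-\infty,\infty]$ that do not depend on the sequence. The negative Hessian, and its product with the parameter, converge to
$$
A_k=\sum_{i\in\mathcal S_k}w(\hat\eta_i)X_iX_i^\top,\qquad b_k=\sum_{i\in\mathcal S_k}w(\hat\eta_i)\hat\eta_iX_i ,
$$
where terms with infinite $\hat\eta_i$ are zero. The master forms $A=\sum_kA_k$ and $b=\sum_kb_k$ and solves
$$
A\tilde\theta=b. \tag{2.1}
$$
These are weighted least squares normal equations, so a solution exists. We take the one of smallest norm. When all local MLEs exist and are unique, $\tilde\theta$ is exactly the weighted least squares estimator (WLSE) of Zhu et al. (2021).

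### 2.2 Least Squares Approximation and the Likelihood Ratio

Define
$$
\Lambda(\theta)=\sum_k\sup\ell_k-\ell(\theta),\qquad \Lambda=\Lambda(\theta_0).
$$

**Proposition 1.** *For every dataset, partition and $\theta$, there are numbers $g_i$ such that*
$$
b-A\theta=\nabla\ell(\theta)+\sum_ig_iX_i,\qquad \sum_i|g_i|\le\Lambda(\theta). \tag{2.2}
$$
*For Poisson regression, $g_i\ge0$ and $\sum_ig_i=\Lambda(\theta)$. If that model has an intercept, then*
$$
\sum_i\exp(X_i^\top\tilde\theta)-\sum_iY_i=\Lambda(\tilde\theta). \tag{2.3}
$$

The proof is in Appendix A.1. The global Poisson MLE reproduces the total count. By (2.3), the WLSE overpredicts it by exactly the log-likelihood that the local fits gain over $\tilde\theta$. The next theorem gives the size of this gain.

**Theorem 1 (Wilks Inequality for Every Design).**

*(a) There is an absolute constant $C_0$ such that, in both models and for every design, parameter and partition,*
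$$
E\exp(\Lambda/2)\le(C_0/\omega)^R .
$$

*(b) For Poisson regression and $0<\delta<1$, we have $P(\Lambda<\delta\omega R/32)\le\delta+12/(\omega R)$.*

The proof is in Appendix A.2. If $2\Lambda$ were exactly $\chi^2_R$, the expectation in (a) would be $2^{R/2}$. Thus the chi-squared order survives separation, high leverage and arbitrary ill-conditioning. Together with Proposition 1, this gives our finite-sample bound.

**Theorem 2 (Error Bound for Every Partition).** *Let $x>0$ and $\Delta=2R\log(C_0/\omega)+2x$, and suppose $h\Delta\le1/4$. With probability at least $1-e^{-x}$, the global MLE exists, $A$ is nonsingular, and*
$$
\|\tilde\theta-\hat\theta\|_H\le4\sqrt h\,\Delta,\qquad \|H^{-1/2}AH^{-1/2}-I\|\le3\sqrt{h\Delta}.
$$

The proof is in Appendix A.3. The partition appears only through $R$. Random reassignment typically gives $R=Kp$, the largest possible value, so it cannot improve the bound.

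The theorem also covers rare events. Suppose that $p$ is fixed, the covariates are bounded with a well-conditioned pooled design, and all means are of order $\omega\to0$. Then $\|\tilde\theta-\hat\theta\|_H\to_p0$ as soon as $K\log(1/\omega)=o(\sqrt{N\omega})$. The logarithm cannot be removed from either theorem.

**Proposition 2.** *Consider Poisson regression with $\theta_0=(-\log n,0,0)^\top$, where $n\ge3$. Let the design consist of $W$ copies of the points $(1,\cos(2\pi j/n),\sin(2\pi j/n))^\top$, $1\le j\le n$. Give one copy to each of $K-1$ workers and the rest to the last worker. If $K\to\infty$ and $K\log n=o(W)$, then for an absolute constant $c>0$, with probability tending to one,*
$$
\Lambda\ge cR\log(1/\omega),\qquad \|\tilde\theta-\hat\theta\|_H\ge c\sqrt h\,R\log(1/\omega).
$$

The proof is in Appendix A.4.

**Remark 1.** Some restriction on the use of the responses is necessary. If binary data are sorted so that each worker sees only one response value, and the model has an intercept, then every $A_k$ is zero.

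### 2.3 Multi-Step Estimation and the Number of Workers

The two-step estimator of Zhu et al. (2021) is a Hessian-weighted average of local Newton updates. The local inverse Hessians cancel in this average. Their $m$-round estimator is therefore given by $\tilde\theta^{(1)}=\tilde\theta$ and
$$
\tilde\theta^{(m+1)}=\tilde\theta^{(m)}-\{\nabla^2\ell(\tilde\theta^{(m)})\}^{-1}\nabla\ell(\tilde\theta^{(m)}),
$$
which is defined for every partition. For the asymptotic analysis we use two conditions, neither of which mentions the workers.

- **(C1) (Boundedness)** The dimension $p$ is fixed, and $\max_i\|X_i\|\le M$ and $\|\theta_0\|\le M$ for a constant $M$.
- **(C2) (Pooled Information)** $H/N\to\Sigma^{-1}$ for a positive definite matrix $\Sigma$.

Under these conditions $\sqrt N(\hat\theta-\theta_0)\to_dN(0,\Sigma)$. We say that $U_N$ has *exact order* $a_N$ if $\|U_N\|/a_N$ is bounded away from zero and infinity in probability.

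**Theorem 3 (Global Efficiency and Its Limit).** *Assume (C1)–(C2), fix $m\ge1$, and take any sequence of partitions.*

*(a) If $K=o(N)$, then $A/N\to_p\Sigma^{-1}$ and*
$$
\tilde\theta^{(m)}-\hat\theta=O_p\{(K/N)^{2^{m-1}}\}.
$$
*In particular, $\sqrt N(\tilde\theta^{(m)}-\theta_0)\to_dN(0,\Sigma)$ if $K=o(N^{1-2^{-m}})$.*

*(b) For Poisson regression with an intercept, the order in (a) is exact whenever $K\to\infty$ and $K=o(N)$. Moreover, with no prior restriction on $K$,*
$$
\sqrt N(\tilde\theta^{(m)}-\theta_0)\to_dN(0,\Sigma)\quad\text{if and only if}\quad K=o(N^{1-2^{-m}}).
$$

*(c) For intercept-only logistic regression with a fixed $\theta_0\ne0$ and equal local sample sizes, the order in (a) is exact whenever $K\to\infty$ and $K=o(N)$.*

The proof is in Appendix A.5. The cases $m=1,2$ give the ranges of Zhu et al. (2021) without their local conditions. The doubling of the exponent is the classical quadratic convergence of Newton's method. What is new is the accuracy of the starting value under every partition, and the matching lower bound. Part (b) also shows that no arrangement of the covariates, however carefully designed, lets Poisson DLSA support more workers.

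## 3. One-round estimation with many workers

### 3.1 A Corrected Local Quadratic

Theorem 3 stops at $\sqrt N$ workers for one round. We now show that this limit comes from the particular quadratic that the workers report. The master can keep formula (2.1) if each worker proceeds as follows.

1. Discard observations of high local leverage, one at a time. Only $O(\log^6N)$ observations are lost, whatever the local design.
2. Reserve a vanishing fraction of the remaining data, and compute a pilot estimate from part of it.
3. Expand the log-likelihood of the unreserved data to second order at the pilot.
4. Use the rest of the reserved data to estimate the remainder in the corresponding expansion of the score, and subtract it from the linear coefficient.

Step 1 adapts the outlier removal of Dunagan and Vempala (2004). Step 4 estimates Taylor terms by products of independent estimators, as in Koltchinskii and Li (2023). Our subsamples have different designs and give biased estimators, so the coefficients of these products are found recursively.

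**Theorem 4 (One-Round Efficiency).** *Assume (C1)–(C2), with $N$ and $M$ known to the workers. There is a rule that maps the data of worker $k$ to a positive semidefinite $p\times p$ matrix $A_k^*$ and a vector $b_k^*$ with the following property. For every sequence of partitions with $K=o(N/\log^6N)$, the estimator $\theta^*=(\sum_kA_k^*)^{-1}\sum_kb_k^*$ satisfies*
$$
\sqrt N(\theta^*-\hat\theta)\to_p0,\qquad N^{-1}\sum_kA_k^*\to_p\Sigma^{-1}.
$$

The construction and its proof are in Appendix B. The message has the same size as in DLSA, and the master needs only the sum of the messages.

### 3.2 Shrinkage Estimation

Following Wang and Leng (2007), Zhu et al. (2021) add an adaptive Lasso penalty to the master's quadratic. They tune it by a distributed BIC, whose penalty is $df\cdot\log N/N$ on the scale of their Appendix B.3.

Their proofs of selection consistency and of the oracle property use the messages only through two facts: the unpenalized estimator has the limit $N(0,\Sigma)$, and the normalized weight matrix converges to $\Sigma^{-1}$. Their remaining covariance condition holds for both of our models. Theorem 3(a) supplies the two facts for every partition with $K=o(\sqrt N)$. Theorem 4 supplies them for every partition with $K=o(N/\log^6N)$. Variable selection on the master therefore remains valid in these ranges, without further communication.

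## 4. Concluding remarks

For logistic and Poisson regression, Hessian weighting protects DLSA against failures of the local fits. An observation whose fitted predictor diverges loses its weight quickly enough for the total error to be bounded by a likelihood ratio. That likelihood ratio is in turn controlled by the local ranks.

Several questions remain. First, our value of $C_0$ is very large, so Theorem 2 identifies orders of magnitude and is not a practical error certificate. Second, the lower bound for each individual partition is proved only for Poisson regression. In logistic regression a completely separated worker simply drops out, so an exact description must depend on more than $K$. Third, Theorem 4 is an asymptotic result for fixed $p$. We have neither optimized its logarithmic factor nor studied it numerically. Finally, it would be useful to extend Theorem 1 to Cox's partial likelihood.

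## Appendix A

### Appendix A.1: Proof of Proposition 1

The Kullback–Leibler divergence of the response distribution with predictor $\zeta$ from the one with predictor $\eta$ is
$$
d(\zeta,\eta)=\int_\eta^\zeta(s-\eta)w(s)\,ds .
$$
Here $\eta$ is finite. We allow $\zeta=-\infty$ in both models and $\zeta=+\infty$ in the logistic model. We shall use three inequalities:
$$
\{\sqrt{w(\zeta)}-\sqrt{w(\eta)}\}^2\le d(\zeta,\eta), \tag{A.1}
$$
$$
w(\eta)\min\{1,(\zeta-\eta)^2\}\le4d(\zeta,\eta), \tag{A.2}
$$
$$
w(\zeta)\le3d(\zeta,\eta)\quad\text{if }|\zeta-\eta|>1. \tag{A.3}
$$

For (A.1), recall that the divergence is at least $-2\log a$, where $a$ is the Hellinger affinity. For Poisson distributions, $-2\log a$ equals the left side of (A.1). For Bernoulli distributions with means $\sin^2\phi$ and $\sin^2\phi'$, we have $-2\log a=-\log\cos^2(\phi-\phi')\ge\sin^2(\phi-\phi')$. The left side of (A.1) is then $\cos^2(\phi+\phi')\sin^2(\phi-\phi')$, which is no larger.

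The other two inequalities follow from $w(s)\ge w(s')e^{-|s-s'|}$. Take $s'=\eta$ and use $\int_0^1te^{-t}dt>1/4$ to get (A.2). Take $s'=\zeta$ and use $\int_0^1(1-t)e^{-t}dt>1/3$ to get (A.3), which is trivial for infinite $\zeta$.

The next lemma is a standard description of the extended MLE; see Barndorff-Nielsen (1978).

**Lemma 1.** *Along every sequence on which $\ell_k$ tends to its supremum, the fitted means converge to the same finite limits $\mu(\hat\eta_i)$. These satisfy $\sum_{i\in\mathcal S_k}X_i\{Y_i-\mu(\hat\eta_i)\}=0$, and for every $\theta$,*
$$
\sup\ell_k-\ell_k(\theta)=\sum_{i\in\mathcal S_k}d(\hat\eta_i,X_i^\top\theta). \tag{A.4}
$$

*Proof.* Since $\psi$ is finite everywhere, convex duality (Rockafellar, 1970, Theorem 16.3) gives
$$
\sup\ell_k=\min\Big\{\sum_{i\in\mathcal S_k}\psi^*(m_i):\sum_{i\in\mathcal S_k}X_i(m_i-Y_i)=0\Big\},
$$
where $\psi^*$ is the convex conjugate of $\psi$. The minimum is finite because $m_i=Y_i$ is feasible. The minimizer is unique by strict convexity, and we write it as $m_i=\mu(\hat\eta_i)$. The constraint gives
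$$
\sup\ell_k-\ell_k(\theta)=\sum_{i\in\mathcal S_k}\{\psi^*(m_i)-m_iX_i^\top\theta+\psi(X_i^\top\theta)\},
$$
which is (A.4). Along a maximizing sequence each divergence in (A.4) tends to zero, so the fitted means tend to $m_i$. ∎

Both $w(\eta)$ and $\eta w(\eta)$ extend continuously to the closed range of the mean. This proves the convergence of the messages stated in Section 2.1.

Now define
$$
g(\zeta,\eta)=w(\zeta)(\zeta-\eta)-\mu(\zeta)+\mu(\eta)=\int_\eta^\zeta(s-\eta)w'(s)\,ds .
$$
Since $|w'|\le w$, we have $|g|\le d$. In the Poisson model $g=d$. With $g_i=g(\hat\eta_i,X_i^\top\theta)$,
$$
b-A\theta=\sum_iX_i\{\mu(\hat\eta_i)-\mu(X_i^\top\theta)+g_i\}.
$$
Lemma 1 turns this into (2.2). The intercept coordinate of (2.2) at $\theta=\tilde\theta$ is (2.3). ∎

### Appendix A.2: Proof of Theorem 1

Let $V\subset\mathbb R^N$ be the direct sum of the column spaces of the local designs. It has dimension $R$, so $V=\{(x_i^\top v)_i:v\in\mathbb R^R\}$ for some vectors $x_i\in\mathbb R^R$. Let $P_v$ be the probability mass function of the responses when the predictors are $\eta_i+x_i^\top v$. Then
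$$
\Lambda=\sup_v\log\{P_v(Y)/P_0(Y)\}.
$$
Put $T(v)=\sum_id(\eta_i+x_i^\top v,\eta_i)$. By Lemma 1, $T(v)\to\Lambda$ along every maximizing sequence.

**1. Proof of (a).** We may assume that $\omega\le w_i\le1$. Indeed, a Poisson variable with mean $w_i>1$ is a sum of $\lceil w_i\rceil$ independent Poisson variables with a common mean in $(1/2,1]$. Giving each of them the vector $x_i$ changes neither the likelihood ratio nor $T$.

Fix $\rho=1/48$. We construct a function $q_*\ge0$ with $\sum_yq_*(y)\le1$ and $q_*\ge P_0e^{\Lambda/2}(C_0/\omega)^{-R}$, which proves (a).

*Step 1. A normalized maximum likelihood bound.* For a set $J$ of observations, define a penalized version of the distribution of Shtarkov (1987):
$$
Q_J(y_J)=Z_J^{-1}\sup_v\Big[P_v(y_J)\exp\Big\{-\rho\sum_{i\in J}w(\eta_i+x_i^\top v)\Big\}\Big],
$$
where $Z_J$ is the normalizing constant. We claim that
$$
Z_J\le\sum_{j\le R}\binom{|J|}{j}\rho^{-j}. \tag{A.5}
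$$
The proof is a weighted form of the cell counting argument of Cover (1965). For the logistic case, compare Chardon et al. (2026).

A logistic response is the indicator that a standard logistic variable $\xi_{i1}$ lies below $f_i(v)=\eta_i+x_i^\top v$. In this case we drop the exponential factor and set $z=1$.

In the Poisson case set $z=1/(1+\rho)$. The expression in square brackets equals $z^{\sum_Jy_i}$ times the probability of $y_J$ with all means multiplied by $1+\rho$. Such a response counts the thresholds $\xi_{i1}<\xi_{i2}<\cdots$ below $f_i(v)=\log(1+\rho)+\eta_i+x_i^\top v$, where the $e^{\xi_{ij}}$ are the arrival times of a unit Poisson process.

In either case the hyperplanes $f_i(v)=\xi_{ij}$ divide $\mathbb R^R$ into open convex cells labelled by $y_J$. The probability that a given $v$ lies in a given cell is at most the probability that the cell is nonempty. Hence $Z_J$ is at most the expected sum of $z^{\sum_Jy_i}$ over the nonempty cells.

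Let $F(n,r)$ be the supremum of this weighted sum over all thresholds and all choices of $n$ affine functions on an affine space of dimension at most $r$. The last function cuts each cell of the first $n-1$ functions into pieces. The piece with the smallest $y_n$ has weight at most that of its parent cell. Any other piece with $y_n=j$ has a parent that meets the hyperplane $f_n=\xi_{nj}$. The sum of $z^j$ over the available $j\ge1$ is at most $1/\rho$. Therefore
$$
F(n,r)\le F(n-1,r)+\rho^{-1}F(n-1,r-1).
$$
Since $F(0,r)\le1$ and $F(n,0)\le1$, induction gives (A.5).

For $0<t\le1$, the right side of (A.5) is at most $t^{-R}\exp(t|J|/\rho)$. Taking $t=\rho^2\omega$ yields
$$
\log Z_J\le R\log\frac1{\rho^2\omega}+\rho\sum_{i\in J}w_i. \tag{A.6}
$$

*Step 2. A mixture.* Draw a set $\mathcal I$ by including each observation $i$ independently with probability $\rho w_i$. For $\varepsilon>0$ let
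$$
G=\varepsilon I+\sum_{i\in\mathcal I}x_ix_i^\top,\qquad \tau_i=\tau_i(\mathcal I)=x_i^\top G^{-1}x_i,\qquad J=\{i:\tau_i>\rho\}.
$$
With $\gamma\sim N(0,G^{-1})$, define the probability mass function
$$
q_\varepsilon(y)=E_{\mathcal I}\{Q_J(y_J)\,E_\gamma P_\gamma(y_{J^c})\}.
$$
Thus $Q_J$ handles the observations of high leverage relative to $\mathcal I$, and a Gaussian prior handles the others.

*Step 3. A lower bound for the mixture.* Fix $y$ and $v$. Write $u_i=x_i^\top v$, $\zeta_i=\eta_i+u_i$, $T=T(v)$ and $D=\{i:|u_i|>1\}$. By (A.2),
$$
P(\mathcal I\cap D=\emptyset)\ge\exp\Big(-2\rho\sum_{i\in D}w_i\Big)\ge e^{-8\rho T}. \tag{A.7}
$$
Let $E'$ denote expectation over $\mathcal I$ given this event.

Shifting the Gaussian by $v$ and applying Jensen's inequality gives
$$
\log E_\gamma P_\gamma(y_{J^c})\ge E_\gamma\log P_{v+\gamma}(y_{J^c})-v^\top Gv/2 .
$$
Self-concordance gives
$$
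\psi(\zeta+s)-\psi(\zeta)-\mu(\zeta)s\le w(\zeta)(e^{|s|}-1-|s|)\le w(\zeta)(e^s+e^{-s}-2).
$$
For $i\notin J$, the variable $x_i^\top\gamma$ is $N(0,\tau_i)$ with $\tau_i\le1$, and $2(e^{\tau_i/2}-1)\le2\tau_i$. It follows that
$$
E_\gamma\log P_{v+\gamma}(y_{J^c})\ge\log P_v(y_{J^c})-2\sum_{i\notin J}w(\zeta_i)\tau_i .
$$
Combine these bounds with (A.6), (A.7) and Jensen's inequality for $E'$. We obtain
$$
\begin{aligned}
\log\frac{P_v(y)}{q_\varepsilon(y)}\le{}&8\rho T+R\log\frac1{\rho^2\omega}+\frac{\varepsilon\|v\|^2}2+\frac12E'\sum_{i\in\mathcal I}u_i^2\\
&+2\sum_i\{w_i+w(\zeta_i)\}E'\min(\rho,\tau_i).
\end{aligned} \tag{A.8}
$$

The fourth term equals $(\rho/2)\sum_{i\notin D}w_iu_i^2$, which is at most $2\rho T$ by (A.2). In the last term, the indices in $D$ contribute at most $14\rho T$ by (A.2) and (A.3).

For the remaining indices we use the leverage sampling argument of Cohen et al. (2015). The Sherman–Morrison formula gives $\min\{1,\tau_i(\mathcal I)\}\le2\tau_i(\mathcal I\cup\{i\})$. Under $E'$, an index $i\notin D$ belongs to $\mathcal I$ with probability $\rho w_i$, independently of $\mathcal I\cup\{i\}$. Hence
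$$
\sum_{i\notin D}\rho w_iE'\min(1,\tau_i)\le2E'\sum_{i\in\mathcal I}\tau_i(\mathcal I)\le2R .
$$
Since $w(\zeta_i)\le ew_i$ outside $D$, these indices contribute at most $16R/\rho$ to (A.8).

*Step 4. Conclusion.* We have $24\rho=1/2$. With $C_0=\rho^{-2}e^{16/\rho}$, inequality (A.8) becomes
$$
q_\varepsilon(y)\ge P_v(y)\exp\{-T(v)/2-\varepsilon\|v\|^2/2\}(C_0/\omega)^{-R}.
$$
Let $q_*=\liminf_jq_{1/j}$. Fatou's lemma gives $\sum_yq_*(y)\le1$. For each $y$, first let $\varepsilon\to0$ and then let $v$ run through a maximizing sequence. This gives $q_*(y)\ge P_0(y)e^{\Lambda(y)/2}(C_0/\omega)^{-R}$, as required.

**2. Proof of (b).** Let $\xi_i=(Y_i-w_i)/\sqrt{w_i}$, and let $\Pi$ be the orthogonal projection onto $\{(\sqrt{w_i}u_i)_i:u\in V\}$. Put $t=\delta\omega/8$ and $u_i=t(\Pi\xi)_i/\sqrt{w_i}$. Then $u\in V$, so
$$
\Lambda\ge t\|\Pi\xi\|^2-U,\qquad U=\sum_iw_i(e^{u_i}-1-u_i)\ge0 .
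$$
The variable $\|\Pi\xi\|^2$ has mean $R$ and variance $2R+\sum_i\Pi_{ii}^2/w_i\le3R/\omega$. It is therefore below $R/2$ with probability at most $12/(\omega R)$.

Next, $u_i=\sum_ja_{ij}(Y_j-w_j)$, where $a_{ij}=t\Pi_{ij}/\sqrt{w_iw_j}\in[-1,1]$. Thus
$$
\log Ee^{u_i}\le\sum_jw_ja_{ij}^2=t^2\Pi_{ii}/w_i\le1 .
$$
Since $Eu_i=0$, this gives $EU\le2t^2R$. Hence $P(U>tR/4)\le8t\le\delta$. Outside the two exceptional events, $\Lambda\ge tR/4=\delta\omega R/32$. ∎

### Appendix A.3: Proof of Theorem 2

By Theorem 1(a) and Markov's inequality, $\Lambda\le\Delta$ with probability at least $1-e^{-x}$. Work on this event. For any $v$, the triangle inequality, (A.1) and (A.4) give
$$
\big|(v^\top Av)^{1/2}-\|v\|_H\big|\le\Big[\sum_i\{\sqrt{w(\hat\eta_i)}-\sqrt{w_i}\}^2(X_i^\top v)^2\Big]^{1/2}\le\sqrt{h\Lambda}\,\|v\|_H .
$$
This proves the matrix bound and shows that $H/4\preceq A\preceq9H/4$.

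The partition with a single worker has a log-likelihood ratio of at most $\Lambda$, so its matrix is nonsingular by the same argument. The $X_i$ with finite globally fitted predictors therefore span $\mathbb R^p$. Consequently every maximizing sequence for $\ell$ converges, and $\hat\theta$ exists.

At $\theta=\hat\theta$, equation (2.2) reads $A(\tilde\theta-\hat\theta)=\sum_ig_iX_i$, with $\sum_i|g_i|\le\Lambda(\hat\theta)\le\Lambda$. Thus
$$
\|\tilde\theta-\hat\theta\|_H\le4\Big\|H^{-1/2}\sum_ig_iX_i\Big\|\le4\sqrt h\,\Lambda .
$$
∎

### Appendix A.4: Proof of Proposition 2

Here $H=W\operatorname{diag}(1,1/2,1/2)$, $h=3/W$, $\omega=1/n$ and $R=3K$.

Each of the first $K-1$ workers observes a total count of one with probability $1/e$. Suppose the event occurs at the point $j_0$. The predictors $-s\{1-\cos(2\pi(j-j_0)/n)\}$ belong to the model, and their log-likelihood tends to $-1$ as $s\to\infty$. The log-likelihood at $\theta_0$ is $-1-\log n$, so this worker contributes at least $\log n$ to $\Lambda$. Hence $\Lambda\ge(K/3)\log n$ with probability tending to one.

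Theorem 1(a) for a single worker gives $\sup\ell-\ell(\theta_0)=O_p(\log n)$. Also, Theorem 2 applies with $x=K$. With probability tending to one, $\hat\theta$ therefore exists, $A\preceq9H/4$, and $\Lambda(\hat\theta)\ge(K/4)\log n$. The intercept coordinate of (2.2) at $\hat\theta$ now gives
$$
(K/4)\log n\le\Lambda(\hat\theta)=(1,0,0)A(\tilde\theta-\hat\theta)\le\tfrac94\sqrt W\,\|\tilde\theta-\hat\theta\|_H .
$$
∎

### Appendix A.5: Proof of Theorem 3

Below, $c$ and $C$ are positive constants that do not depend on $N$ or on the partition.

**1. Proof of (a).** Under (C1)–(C2), we have $\omega\ge c$, $h=O(1/N)$ and $R\le Kp$. Theorem 2 gives the claims for $m=1$.

Proposition 1 and Theorems 1–2, applied to a single worker, also give
$$
\hat\theta-\theta_0=H^{-1}\nabla\ell(\theta_0)+O_p(1/N). \tag{A.9}
$$
The normal limit of $\hat\theta$ follows from Lyapunov's theorem.

On any fixed ball, $-\nabla^2\ell/N$ is uniformly Lipschitz and has eigenvalues in $[c,C]$. The Newton update $\theta^+$ of a point $\theta$ in such a ball therefore satisfies $\|\theta^+-\hat\theta\|\le C\|\theta-\hat\theta\|^2$. Induction on $m$ completes the proof.

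**2. Proof of (b).** Work on the event that $\hat\theta$ exists and $\|\hat\theta\|\le M+1$. Define
$$
\Gamma(\theta)=\sum_i\{\exp(X_i^\top\theta)-Y_i\},\qquad \delta_m=\min\{1,\|\tilde\theta^{(m)}-\hat\theta\|\}.
$$
Since $\Gamma(\hat\theta)=0$, we have $\Gamma(\tilde\theta^{(m)})\le CN\delta_m$ whenever $\delta_m<1$. By (2.3),
$$
\Gamma(\tilde\theta^{(1)})=\Lambda(\tilde\theta)\ge\Lambda(\hat\theta). \tag{A.10}
$$

Now let $\theta^+$ be the Newton update of any $\theta$. The intercept coordinate of the Newton equation gives
$$
\Gamma(\theta^+)=\sum_id(X_i^\top\theta,X_i^\top\theta^+)\ge0 .
$$
If $\|\theta^+-\hat\theta\|<1$, then (A.2) and (C1)–(C2) bound this sum below by $cN\min\{1,\|\theta^+-\theta\|^2\}$. If also $\|\theta^+-\theta\|\le1$, then $\theta$ lies in a fixed ball, where $\|\theta^+-\theta\|\ge c\|\theta-\hat\theta\|$. Hence
$$
\Gamma(\tilde\theta^{(m)})\ge cN\delta_{m-1}^2\qquad\text{if }m\ge2\text{ and }\delta_m<1. \tag{A.11}
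$$
By induction, $\delta_m\ge c\,[\min\{1,\Lambda(\hat\theta)/N\}]^{2^{m-1}}$.

The intercept ensures that $R\ge K$. Moreover, $\Lambda(\hat\theta)=\Lambda-O_p(1)$ by Theorem 1(a) for a single worker. If $K\to\infty$, Theorem 1(b) therefore shows that $\Lambda(\hat\theta)/K$ is bounded away from zero in probability. So is $\delta_m/(K/N)^{2^{m-1}}$, which proves that the order in (a) is exact.

For necessity, suppose that $\sqrt N(\tilde\theta^{(m)}-\theta_0)\to_dN(0,\Sigma)$. Let $a$ be the intercept column of $\Sigma^{-1}$. Then
$$
0\le N^{-1/2}\Gamma(\tilde\theta^{(m)})=a^\top\sqrt N(\tilde\theta^{(m)}-\hat\theta)+o_p(1).
$$
Every subsequential limit of the right side is a difference of two centered normal variables. It has mean zero and is nonnegative, so it vanishes. Thus $\Gamma(\tilde\theta^{(m)})=o_p(\sqrt N)$.

Along any subsequence with $K\to\infty$, (A.10), (A.11) and the lower bound on $\delta_{m-1}$ show that $\Gamma(\tilde\theta^{(m)})/\{N(K/N)^{2^{m-1}}\}$ is bounded away from zero in probability. Therefore $(K/N)^{2^{m-1}}=o(N^{-1/2})$, which is the stated condition. Along subsequences with bounded $K$, the condition holds trivially.

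**3. Proof of (c).** Let $n=N/K$, let $\hat\theta_k$ be the extended local MLE, and put $\beta=w'(\theta_0)/\{2w(\theta_0)\}\ne0$. The variables $n\,g(\hat\theta_k,\theta_0)$ are independent and identically distributed across workers. By the delta method they converge in distribution to $\beta\chi_1^2$. They are dominated by the local log-likelihood ratios, which have uniformly bounded exponential moments by Theorem 1(a). Their sum is therefore $K\{\beta+o_p(1)\}$.

Theorem 2 gives $A=H\{1+O_p(\sqrt{K/N})\}$. Equation (2.2) at $\theta_0$ and (A.9) then yield
$$
\tilde\theta-\hat\theta=(K/H)\{\beta+o_p(1)\}.
$$
Each Newton step for the scalar equation $\mu(\theta)=\bar Y$ maps an error $\epsilon=o_p(1)$ to $\{\beta+o_p(1)\}\epsilon^2$. This proves the claim for every $m$. ∎

## Appendix B

### Appendix B.1: Proof of Theorem 4

Set
$$
\nu=\lceil3\log N\rceil,\qquad q=(\log N)^{-2},\qquad L=C_1\log^5N,
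$$
where $C_1\ge1$ is chosen in Step 4. We take $N$ large and suppress the worker index until Step 5. The constants $c,C,C_2,C_3$ depend only on $p$ and $M$.

*Step 1. Trimming.* Start with $\mathcal T=\mathcal S_k$ and $G=N^{-2}I+\sum_{i\in\mathcal T}X_iX_i^\top$. While some $i\in\mathcal T$ has $X_i^\top G^{-1}X_i>1/(2L)$, delete it and update $G$. Each deletion multiplies $\det G$ by less than $1-1/(2L)$. Since $N^{-2p}\le\det G\le(1+NM^2)^p$, there are $O(L\log N)$ deletions.

For $i\in\mathcal T$, let $\bar X_i$ be the projection of $X_i$ onto the eigenvectors of $\sum_{\mathcal T}X_iX_i^\top$ whose eigenvalues are at least $N^{-2}$. Let $r$ be the number of these eigenvectors. Then $\sum_{\mathcal T}\|X_i-\bar X_i\|^2\le pN^{-2}$, and every leverage of the projected design is at most $1/L$. If $r=0$, the worker sends zeros and we put $F=\mathcal T$. Otherwise there are a matrix $U$ and vectors $x_i\in\mathbb R^r$ such that
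$$
\bar X_i^\top\theta=x_i^\top U\theta\ \text{ for all }\theta,\qquad \sum_{\mathcal T}x_ix_i^\top=LI,\qquad \|x_i\|\le1 .
$$

Replace the true predictors of all retained observations, on all workers, by $\bar X_i^\top\theta_0$. The resulting joint law has Kullback–Leibler divergence $O(K/N^2)$ from the true one. By Pinsker's inequality, statements of convergence in probability are the same under the two laws. We work under the new law from now on.

*Step 2. Folds.* Assign each $i\in\mathcal T$ independently to one of $F_0,\dots,F_\nu$, each with probability $q$, and otherwise to the main fold $F$. For each $a$,
$$
E\Big\|\sum_{F_a}x_ix_i^\top-qLI\Big\|_{\rm Frob}^2\le q\sum_{\mathcal T}\|x_i\|^4\le pqL .
$$
Since $\nu/(qL)\to0$, Markov's inequality shows that some assignment satisfies
$$
\tfrac12qLI\preceq\sum_{F_a}x_ix_i^\top\preceq2qLI\quad(0\le a\le\nu),\qquad |\mathcal T\setminus F|\le2(\nu+1)q|\mathcal T|. \tag{B.1}
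$$
Fix such an assignment, using the covariates only. Over all workers, the number of observations outside the main folds is $O(K\log^6N+N/\log N)=o(N)$.

*Step 3. The pilot.* Let $t$ maximize the likelihood of $F_0$, with covariates $\bar X_i$, over $\|t\|\le M$. Put $t_i=\bar X_i^\top t$ and $\delta_0=U(\theta_0-t)$. The likelihood at $t$ is at least that at $\theta_0$, and $w\ge c$ on $[-M^2,M^2]$. By (B.1),
$$
\|\delta_0\|\le\frac C{qL}\Big\|\sum_{F_0}x_i(Y_i-EY_i)\Big\|.
$$
By Bernstein's inequality, this is at most $C\{\log N/(qL)\}^{1/2}$ with probability at least $1-N^{-2}$. The bound thus holds on all workers with probability tending to one. We condition on the responses in all the folds $F_0$ and assume that it holds.

For complex vectors $\delta$ with $\|\delta\|\le1$, define
$$
\varphi_i(\delta)=\mu(t_i+x_i^\top\delta)-\mu(t_i)-w(t_i)x_i^\top\delta,\qquad B(\delta)=\sum_F\bar X_i\varphi_i(\delta).
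$$
These functions are holomorphic, because $\mu$ has no pole with imaginary part in $(-\pi,\pi)$. We have $|\varphi_i(\delta)|\le C|x_i^\top\delta|^2$, and hence $\|B(\delta)\|\le CL\|\delta\|^2$.

For $1\le a\le\nu$, let $H_a=\sum_{F_a}w(t_i)x_ix_i^\top$ and
$$
z_a=H_a^{-1}\sum_{F_a}x_i\{Y_i-\mu(t_i)\},\qquad f_a(\delta)=\delta+H_a^{-1}\sum_{F_a}x_i\varphi_i(\delta).
$$
The $z_a$ are independent and $Ez_a=f_a(\delta_0)$. By (B.1), $E\|z_a-Ez_a\|^2\le C/(qL)$, and $\|f_a(\delta)-\delta\|\le C_2\|\delta\|^2$ for some $C_2\ge1$. Consequently, $\|\delta_0\|$ and all $(E\|z_a\|^2)^{1/2}$ are at most
$$
\sigma=C_3\{\log N/(qL)\}^{1/2}=C_3/(\sqrt{C_1}\log N).
$$

*Step 4. Estimating $B(\delta_0)$.* Let $\varrho=1/(C_2\nu)$, and choose $C_1$ so that $\sigma\le\varrho/8$. We treat one coordinate of $B$ at a time and call it $B_2$.

For $j=2,\dots,\nu$, let $\Phi_j$ be the symmetric $j$-linear form whose diagonal is the term of degree $j$ in the Taylor series of $B_j$ at zero. Set
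$$
B_{j+1}(\delta)=B_j(\delta)-\Phi_j[f_1(\delta),\dots,f_j(\delta)].
$$
Since $f_a(\delta)=\delta+O(\|\delta\|^2)$, induction shows that $B_j$ has no term of degree below $j$. The forms $\Phi_j$ have real coefficients, and the worker can compute them from its covariates and its pilot.

Let $s_j=\sup_{\|\delta\|\le\varrho}|B_j(\delta)|$. The norm of a symmetric multilinear form on a Hilbert space equals the supremum of the modulus of its diagonal over the unit ball (Banach, 1938). Cauchy's estimate therefore gives $\|\Phi_j\|\le s_j\varrho^{-j}$. On the ball of radius $\varrho$ we have $\|f_a\|\le(1+1/\nu)\varrho$. It follows that $s_{j+1}\le(1+e)s_j$, and so
$$
s_j\le C4^{j-2}L\varrho^2 .
$$

Define the corresponding coordinate of $\hat B$ as $\sum_{j=2}^\nu\Phi_j[z_1,\dots,z_j]$. By independence, its mean is $B_2(\delta_0)-B_{\nu+1}(\delta_0)$. The Schwarz lemma gives $|B_{\nu+1}(\delta_0)|\le s_{\nu+1}8^{-\nu-1}$. Hence
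$$
\|E\hat B-B(\delta_0)\|\le CL2^{-\nu}=O(1/N). \tag{B.2}
$$
Independence and Minkowski's inequality also give
$$
(E\|\hat B\|^2)^{1/2}\le C\sum_{j\ge2}4^{j-2}L\varrho^2(\sigma/\varrho)^j\le CL\sigma^2=O(\log^3N). \tag{B.3}
$$

*Step 5. The message.* The worker sends
$$
A_k^*=\sum_Fw(t_i)\bar X_i\bar X_i^\top,\qquad b_k^*=A_k^*t+\sum_F\bar X_i\{Y_i-\mu(t_i)\}-\hat B .
$$
By the definition of $B$,
$$
b_k^*-A_k^*\theta_0=\sum_F\bar X_i(Y_i-EY_i)+\{B(\delta_0)-\hat B\}. \tag{B.4}
$$

Sum (B.4) over the workers, which are conditionally independent. By (B.2) and (B.3), the terms in braces have total mean $O(K/N)$ and total variance $O(K\log^6N)=o(N)$.

The main folds omit $o(N)$ observations. Over all retained observations, the Cauchy–Schwarz inequality gives $\sum_i\|X_i-\bar X_i\|=O(1)$. The sum of the first terms in (B.4) therefore differs from $\nabla\ell(\theta_0)$ by a vector with mean $O(1)$ and variance $o(N)$. Finally, $|t_i-\bar X_i^\top\theta_0|\le\sigma\to0$ uniformly in $i$. We conclude that
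$$
\sum_k(b_k^*-A_k^*\theta_0)=\nabla\ell(\theta_0)+o_p(\sqrt N),\qquad \sum_kA_k^*=H+o_p(N).
$$
By Step 1, both statements also hold under the true law. Together with (A.9), they prove the theorem. ∎
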